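# A Möbius Formula for Positive Z-eigenpairs of Nonnegative Tensors with Confining Zero Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuo, Lin and Liu proved a parity theorem for the positive Z-eigenpairs of irreducible nonnegative tensors. We ask what replaces it for reducible tensors. We consider tensors of order $m\ge3$ and dimension $n$, with no zero slice, whose zero pattern is either symmetric or such that $\mathcal A\mathbf x^{m-1}\ne\mathbf 0$ for all nonzero $\mathbf x\ge0$. We characterize the patterns, called confining, for which positive Z-eigenpairs cannot reach the boundary as the nonzero entries vary. For these patterns the degree is $(-1)^n\mu$, where $\mu$ is the Möbius number of a lattice of supports. Hence the number of positive Z-eigenpairs, if all are nondegenerate, is $|\mu|+2k$ with $k\ge0$. If the tensor is also symmetric, the Betti numbers of the lattice give lower bounds for each Morse index. Every finite lattice with at least two elements occurs. For generic tensors with a confining pattern, a continuation method computes at least $|\mu|$ positive Z-eigenpairs.

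**Key words.** nonnegative tensor, Z-eigenpair, topological degree, Möbius function, continuation method, hypergraph

## 1. Introduction

Let $\mathcal A$ be a nonnegative tensor of order $m\ge3$ and dimension $n$. Let $\mathcal A\mathbf x^{m-1}$ be the vector whose $i$th component is $\sum\mathcal A_{i,i_2,\dots,i_m}x_{i_2}\cdots x_{i_m}$. The Z-eigenpairs $(\lambda,\mathbf x)$ of $\mathcal A$ are the real solutions of
$$
F_{\rm Z}(\mathbf x,\lambda)=\begin{pmatrix}\mathcal A\mathbf x^{m-1}-\lambda\mathbf x\\ \mathbf x^\top\mathbf x-1\end{pmatrix}=\mathbf 0 .
$$
A Z-eigenpair is *positive* if $\lambda>0$ and $\mathbf x>0$. Such pairs arise in the study of higher-order Markov chains and hypergraphs.

For irreducible $\mathcal A$, Chang, Pearson and Zhang [3] showed that a positive Z-eigenpair exists and need not be unique. Kuo, Lin and Liu [14] deformed $\mathcal A$ to a rank-1 tensor and proved
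$$
\deg(F_{\rm Z},\mathbb R^{n+1}_{>0},\mathbf 0)=(-1)^{n-1}. \tag{1.1}
$$
Thus the number of positive Z-eigenpairs is odd when all are nondegenerate.

Irreducibility is a strong requirement: no hypergraph adjacency tensor of order $m\ge3$ has it. Weak irreducibility gives a unique positive H-eigenvector up to scaling [8], but it gives neither existence nor parity for positive Z-eigenpairs. For hypergraphs, existence is known under connectivity conditions that keep the maximizer of $\mathcal A\mathbf x^m$ off the boundary of the orthant [15, 16].

We ask what becomes of (1.1) when there are eigenvectors on the boundary. It turns out that they can force positive ones. For example, if
$$
\mathcal A\mathbf x^4=(a_1x_1^4+b_1x_2^2x_3^2,\ \ a_2x_2^4+b_2x_1^2x_3^2,\ \ a_3x_3^4+b_3x_1^2x_2^2)^\top, \tag{1.2}
$$
then the degree is $-2$ for all $a_i,b_i>0$. The number $2$ is the Möbius number of the lattice $\{\emptyset,\{1\},\{2\},\{3\},\{1,2,3\}\}$ of supports.

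Our results concern *admissible* zero patterns (Definition 2.1). These include the patterns of irreducible tensors and of tensors with positive diagonal. They also include those of transition probability tensors and symmetric tensors with no zero slice. We call a tensor *regular* if its positive Z-eigenpairs are nondegenerate. We prove the following.

- For *general tensors with an admissible pattern*:
  1. Positive Z-eigenpairs stay away from the boundary as the nonzero entries vary if and only if certain digraphs are acyclic (Theorem 3.2). We call these patterns *confining*.
  2. For a confining pattern the degree is $(-1)^n\mu$, where $\mu$ is the Möbius number of the lattice of supports (Theorem 3.6). This contains (1.1). For other admissible patterns, generic tensors satisfy the formula with explicit correction terms (Theorem 3.5).
  3. For generic tensors with a confining pattern, rank-1 homotopies on subtensors compute at least $|\mu|$ positive Z-eigenpairs (Theorem 4.1).
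  4. In each order $m\ge3$, every finite lattice with at least two elements comes from a weakly irreducible confining pattern (Theorem 5.1).
- For *regular symmetric tensors with a confining pattern*: the Betti numbers of the lattice bound from below the number of positive Z-eigenpairs of each Morse index (Theorem 3.8). For blow-ups of a hypergraph they are Betti numbers of its independence complex (Theorem 5.2). The bounds are attained on an infinite family, in which they can be exponential in $n$ (Theorem 5.3).

Besides [14], the closest earlier results are the index theorems of Dancer [7] and Hofbauer [11], in which only transversally stable, or *saturated*, boundary equilibria are counted. Lemma 3.4 is a path-following form of that principle. Bihan [1] recently showed that, under a half-space condition, the degree of a sparse polynomial map on the positive orthant depends only on oriented matroids of its exponents and coefficients, and he deduced existence and parity results. To our knowledge, the Möbius formula and its homological refinement are new.

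Section 2 introduces the lattice and the tools we need. Section 3 proves the counting theorems, and Section 4 turns one proof into an algorithm. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

Let $[n]=\{1,\dots,n\}$. We write $\mathbf e$ for the vector of ones, $\mathbf e_S$ for the indicator vector of $S\subseteq[n]$, and $\mathbb R^S$ for the space of vectors supported in $S$. The principal submatrix of $B$ on $S$ is $B_S$, and $\rho(B)$ is the spectral radius. An empty matrix has determinant $1$ and spectral radius $0$.

Put $f(\mathbf x)=\mathcal A\mathbf x^{m-1}$, and let $J(\mathbf x)$ be its Jacobian matrix. We identify tensors with the same $f$. Symmetric tensors then correspond to gradient maps.

### 2.1. Zero patterns and their lattices

Write $f_i(\mathbf x)=\sum_{\alpha\in P_i}a_{i\alpha}\mathbf x^\alpha$ with all $a_{i\alpha}>0$. The *pattern* of $\mathcal A$ is $P=(P_1,\dots,P_n)$. The tensors with pattern $P$ form an open orthant $\mathcal T(P)$ with coordinates $a_{i\alpha}$.

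**Definition 2.1.** A pattern $P$ is *admissible* if every $P_i$ is nonempty and at least one of the following holds.

(i) $P$ is *nonvanishing*: every power $x_j^{m-1}$ occurs in some $f_i$. Equivalently, $f(\mathbf x)\ne\mathbf 0$ for all nonzero $\mathbf x\ge0$.

(ii) $P$ is *symmetric*: it is the pattern of a symmetric tensor. Equivalently, there is a set $E$ of exponents of degree $m$ such that the monomials of $x_if_i$ are the $\mathbf x^\beta$ with $\beta\in E$ and $\beta_i>0$.

A tensor with a symmetric pattern need not be symmetric. For admissible $P$, define
$$
\sigma(S)=\operatorname{supp}f(\mathbf e_S),\qquad L=L(P)=\{S\subseteq[n]:\sigma(S)=S\}.
$$
The map $\sigma$ preserves inclusion and fixes $\emptyset$ and $[n]$. If $R\subseteq\sigma(R)$, then the sets $\sigma^k(R)$ increase to the least member $\langle R\rangle$ of $L$ containing $R$. Hence $L$ is a lattice, with join $\langle S\cup T\rangle$. The meet $\bigwedge\mathcal K$ of a family $\mathcal K\subseteq L$ is the largest member of $L$ contained in $\bigcap\mathcal K$. A *coatom* is a maximal member of $L\setminus\{[n]\}$.

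The Möbius function of $L$ is defined by $\mu(T,T)=1$ and
$$
\sum_{R\in L,\ S\subseteq R\subseteq T}\mu(R,T)=\sum_{R\in L,\ S\subseteq R\subseteq T}\mu(S,R)=0\qquad\text{for }S\subsetneq T. \tag{2.1}
$$
Put $\mu(P)=\mu(\emptyset,[n])$. Let $\Delta(P)$ be the simplicial complex of chains in $L\setminus\{\emptyset,[n]\}$. Homology is taken over an arbitrary fixed field, and the empty complex has $\dim\widetilde H_{-1}=1$.

For $S\in L$, let $\Gamma_S$ be the digraph on $[n]\setminus S$ with an arc $i\to j$ whenever $f_i$ contains a monomial $x_j\mathbf x^\gamma$ with $\operatorname{supp}\gamma\subseteq S$. This is the digraph of $J(\mathbf e_S)_{[n]\setminus S}$. Loops count as cycles.

**Definition 2.2.** An admissible pattern is *confining* if $\Gamma_M$ is acyclic for every coatom $M$. Equivalently, $J(\mathbf e_M)_{[n]\setminus M}$ is nilpotent for every coatom $M$.

Since $m\ge3$, the digraph $\Gamma_\emptyset$ has no arcs. An irreducible tensor with $n\ge2$ has a nonvanishing pattern and $L=\{\emptyset,[n]\}$. Its pattern is therefore confining, with $\mu(P)=-1$.

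### 2.2. Z-eigenpairs as fixed points

A *fixed point* will always mean a vector $\mathbf y\ge0$ with $f(\mathbf y)=\mathbf y$. Its support belongs to $L$. The substitution $\mathbf y=\lambda^{-1/(m-2)}\mathbf x$ matches the Z-eigenpairs with $\lambda>0$ and $\mathbf x\ge0$ to the nonzero fixed points.

At such a pair, $J(\mathbf x)=\lambda J(\mathbf y)$ and $(J(\mathbf x)-\lambda I)\mathbf x=(m-2)\lambda\mathbf x$. A column operation then gives
$$
\det\mathscr D_{\mathbf x,\lambda}F_{\rm Z}=\det\begin{bmatrix}J(\mathbf x)-\lambda I&-\mathbf x\\2\mathbf x^\top&0\end{bmatrix}=(-1)^n\frac{2\lambda^{n-1}}{m-2}\det(I-J(\mathbf y)). \tag{2.2}
$$
We call $\mathcal A$ *regular* if $I-J(\mathbf y)$ is nonsingular at every positive fixed point, and *strongly regular* if it is nonsingular at every fixed point.

Let $\mathbf y$ be a fixed point with support $S$, and let $S\subseteq T\in L$. Since $f$ preserves $\mathbb R^S$ and $\mathbb R^T$, the matrix $J(\mathbf y)$ is block triangular with diagonal blocks
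$$
J(\mathbf y)_S,\qquad J(\mathbf y)_{T\setminus S},\qquad J(\mathbf y)_{[n]\setminus T}. \tag{2.3}
$$
The digraph of the last block is contained in $\Gamma_T$. We put
$$
\iota(\mathbf y)=\operatorname{Sgn}\det(I-J(\mathbf y)_S).
$$

Borrowing a term from [11], we call $\mathbf y$ *saturated in $T$* if $\rho(J(\mathbf y)_{T\setminus S})<1$, and *saturated* if this holds for $T=[n]$. Let $Z_T$ be the set of fixed points that are supported in $T$ and saturated in $T$. In particular, $Z_\emptyset=\{\mathbf 0\}$ and $\iota(\mathbf 0)=1$.

**Lemma 2.3.** *Let $P$ be admissible and let $\mathcal C\subset\mathcal T(P)$ be compact. Let $\emptyset\ne T\in L$, and let $\mathbf c\ge0$ have support $T$. Then the solutions of*
$$
\mathbf y-f(\mathbf y)=s\mathbf c,\qquad \mathbf y\in\mathbb R^T,\quad \mathbf y\ge0,\quad s\ge0, \tag{2.4}
$$
*are bounded uniformly for $\mathcal A\in\mathcal C$.*

*Proof.* Below, $\kappa$ and $C$ are positive constants independent of $\mathcal A\in\mathcal C$. If $P$ is nonvanishing, then $\kappa\|\mathbf y\|^{m-1}\le\mathbf e^\top f(\mathbf y)\le\mathbf e^\top\mathbf y$. This bounds $\mathbf y$, and $s\mathbf c\le\mathbf y$ bounds $s$.

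If $P$ is symmetric, let $\beta\in E$ attain $Q=\max_{\beta\in E}\mathbf y^\beta$. For $i\in\operatorname{supp}\beta$ we have $y_i^2\ge y_if_i(\mathbf y)\ge\kappa Q$. Hence $Q\ge(\kappa Q)^{m/2}$, which bounds $Q$.

Since $T=\sigma(T)\ne\emptyset$, some $\gamma\in E$ is supported in $T$. Then $s^m\mathbf c^\gamma\le\mathbf y^\gamma\le Q$ bounds $s$. Finally, $y_i^2\le CQ+sc_iy_i$ bounds $\mathbf y$. ∎

In particular, a strongly regular tensor with an admissible pattern has finitely many fixed points. The next lemma shows that strong regularity is generic, also among symmetric tensors.

**Lemma 2.4.** *Let $P$ be admissible and $\mathcal A\in\mathcal T(P)$. For almost every positive diagonal matrix $D$, the tensor with map $\mathbf x\mapsto Df(D\mathbf x)$ is strongly regular. It has pattern $P$, and it is symmetric if $\mathcal A$ is.*

*Proof.* The map is linearly conjugate to $D^2f$. Write $D^2=\operatorname{diag}(\tau_i)$ and fix $\emptyset\ne S\in L$. The fixed points of $D^2f$ with support $S$ solve $y_i/f_i(\mathbf y)=\tau_i$ for $i\in S$.

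By Sard's theorem, for almost all $(\tau_i)_{i\in S}$ the block $(I-D^2J(\mathbf y))_S$ is nonsingular at all these points, so they are countably many. At each of them, the determinant of the complementary block is a polynomial in the remaining $\tau_i$ with constant term $1$. Fubini's theorem gives the first claim. The others are immediate. ∎

### 2.3. Basic theorems from topology and combinatorics

When the positive zeros of $F_{\rm Z}$ form a compact set, $\deg(F_{\rm Z},\mathbb R^{n+1}_{>0},\mathbf 0)$ denotes the Brouwer degree on any relatively compact open subset of $\mathbb R^{n+1}_{>0}$ containing them. We use its homotopy invariance and the following known results.

**(T1) Parameterized Sard theorem** [5]. If $\mathbf 0$ is a regular value of a smooth map $H(\mathbf u,\mathbf c)$ on a product of open sets, then it is a regular value of $H(\cdot,\mathbf c)$ for almost every $\mathbf c$.

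**(T2) Crosscut theorems** [2, 17]. If $T\ne[n]$ and $\mu(T,[n])\ne0$, then $T$ is a meet of coatoms. The complex $\Delta(P)$ is homotopy equivalent to the complex of sets $\mathcal K$ of coatoms with $\bigwedge\mathcal K\ne\emptyset$.

**(T3) Nerve theorem** [2]. Suppose a finite complex is covered by subcomplexes whose nonempty intersections are all contractible. Then it is homotopy equivalent to the nerve of the cover.

**(T4) Semialgebraic triangulation** [18]. Finitely many compact semialgebraic sets can be triangulated simultaneously. A continuous semialgebraic function $g\ge0$ on such a set is linear on the simplices of some triangulation. Consequently, for small $\varepsilon>0$, the inclusions $\{g=0\}\subseteq\{g\le\varepsilon\}$ and $\{g\ge\varepsilon\}\subseteq\{g>0\}$ are homotopy equivalences.

**(T5) Morse relations for an index pair** [6]. Consider a smooth gradient flow on a sphere, with compact, semialgebraic, forward invariant sets $Y\subseteq X$. Suppose that every complete orbit in the closure of $X\setminus Y$ lies in the interior of $X\setminus Y$, and that the rest points there are nondegenerate. Let $N_k$ count those with $k$ unstable directions. Then
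$$
\sum_kN_kt^k=\sum_k\dim H_k(X,Y)\,t^k+(1+t)Q(t),
$$
where the polynomial $Q$ has nonnegative integer coefficients.

## 3. Counting Positive Z-eigenpairs

### 3.1. Confining patterns

The acyclicity in Definition 2.2 makes the face of each coatom attracting.

**Lemma 3.1.** *Let $P$ be confining, $M$ a coatom, $\mathcal C\subset\mathcal T(P)$ compact, and $R,\eta>0$. There are $\delta>0$ and a linear form $\ell_M(\mathbf y)=\sum_{i\notin M}v_iy_i$, with all $v_i>0$, such that*
$$
\ell_M(f(\mathbf y))\le\eta\,\ell_M(\mathbf y)
$$
*whenever $\mathcal A\in\mathcal C$, $\mathbf y\ge0$, $\|\mathbf y\|\le R$ and $\ell_M(\mathbf y)\le\delta$.*

*Proof.* Let a prime denote the coordinates outside $M$. For $i\notin M$, every monomial of $f_i$ has positive degree in $\mathbf y'$. Thus, uniformly on the given sets,
$$
f(\mathbf y)'\le B\mathbf y'+C\|\mathbf y'\|^2\mathbf e,
$$
where $B\ge0$ is a constant matrix with digraph $\Gamma_M$. Since $B$ is nilpotent, we may take $\mathbf v^\top=\mathbf e^\top\sum_{k\ge0}(2B/\eta)^k$. Then $\mathbf v^\top B\le\frac\eta2\mathbf v^\top$, and
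$$
\ell_M(f(\mathbf y))\le\tfrac\eta2\ell_M(\mathbf y)+C'\ell_M(\mathbf y)^2 .
$$
Take $\delta=\eta/(2C')$. ∎

**Theorem 3.2.** *For an admissible pattern $P$, the following are equivalent.*

*(i) $P$ is confining.*

*(ii) For every compact $\mathcal C\subset\mathcal T(P)$, the positive Z-eigenpairs of the tensors in $\mathcal C$ form a compact subset of $\mathbb R^{n+1}_{>0}$.*

*If $P$ is symmetric, it suffices in (ii) to consider symmetric tensors.*

*Proof.* Assume (i), and let $\mathbf y_k>0$ be a fixed point of $\mathcal A_k\in\mathcal C$. By Lemma 2.3, a subsequence converges to a fixed point $\mathbf y$ of a tensor in $\mathcal C$. If $\mathbf y$ is not positive, its support lies in a coatom $M$. Lemma 3.1 with $\eta=1/2$ then gives $0<\ell_M(\mathbf y_k)\le\frac12\ell_M(\mathbf y_k)$ for large $k$ in the subsequence. This contradiction proves (ii).

Conversely, let $C$ be the vertex set of a cycle in $\Gamma_M$ for some coatom $M$. Then $M\ne\emptyset$. On $\{0,1,2,\dots,\infty\}^n$, with the convention $0\cdot\infty=0$, define the monotone map
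$$
\Phi(\mathbf w)_i=\min_{\alpha\in P_i}\alpha^\top\mathbf w .
$$
Let $\mathbf w^0$ equal $0$ on $M$, $1$ on $C$, and $\infty$ elsewhere. Then $\Phi(\mathbf w^0)\le\mathbf w^0$, so the iterates decrease and stabilize at some $\mathbf w=\Phi(\mathbf w)$.

Each iteration applies $\sigma$ both to the set of zero coordinates and to the set of finite coordinates. Hence $\mathbf w$ vanishes exactly on $M$ and is finite on $\langle M\cup C\rangle=[n]$.

Fix $\mathcal A\in\mathcal T(P)$ and put $y_i(\varepsilon)=\varepsilon^{w_i}$. The quotient $f_i(\mathbf y(\varepsilon))/y_i(\varepsilon)$ is a polynomial in $\varepsilon$ with nonnegative coefficients and positive constant term. Dividing $f_i$ by it gives a continuous path in $\mathcal T(P)$ for $\varepsilon\in[0,1]$. Along this path $\mathbf y(\varepsilon)$ is a fixed point. It is positive for $\varepsilon>0$ and tends to $\mathbf e_M$, so (ii) fails.

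If $P$ is symmetric, define instead $y_i(\varepsilon)^2=\sum_{\beta\in E}\beta_i\varepsilon^{\beta^\top\mathbf w}$. The least exponent occurring here is $2w_i$. Thus $y_i=\varepsilon^{w_i}r_i(\varepsilon)$, with $r_i$ continuous and positive on $[0,1]$. The gradient $f$ of $\sum_{\beta\in E}\mathbf r(\varepsilon)^{-\beta}\mathbf x^\beta$ satisfies $y_if_i(\mathbf y)=y_i^2$. This gives a path of symmetric tensors violating (ii). ∎

**Lemma 3.3.** *Let $P$ be confining, and let $T\in L$ satisfy $\mu(T,[n])\ne0$. Then every point of $Z_T$ is saturated.*

*Proof.* We may assume $T\ne[n]$. By (2.3), it suffices to show that $\Gamma_T$ is acyclic.

Suppose it has a cycle with vertex set $C$, and let $M\supseteq T$ be a coatom. Since $\Gamma_M$ is acyclic, $C$ meets $M$. If $i\to j$ is an arc of $\Gamma_T$ and $j\in M$, then $i\in\sigma(M)=M$. Therefore $C\subseteq M$.

Also $T\cup C\subseteq\sigma(T\cup C)$. Hence $\langle T\cup C\rangle$ is a member of $L$, strictly larger than $T$, that lies in every coatom above $T$. This contradicts (T2). ∎

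### 3.2. The degree formula

For $T=[n]$, equation (2.4) is the homotopy of [14] in other coordinates. Given a solution with $s>0$, put $\mathbf x=\mathbf y/\|\mathbf y\|$ and define $t\in(0,1)$ by $(1-t)/t=s/(\mathbf c^\top\mathbf y)^{m-1}$. Then $\mathbf x$ is a Z-eigenvector of $(1-t)\,\mathbf c\circ\cdots\circ\mathbf c+t\mathcal A$, and $\mathbf y=\mathbf 0$ corresponds to $t=0$. We use this homotopy on every nonempty $T\in L$.

**Lemma 3.4.** *Let $P$ be admissible, $\mathcal A\in\mathcal T(P)$ strongly regular, and $\emptyset\ne T\in L$. For almost every $\mathbf c\ge0$ with support $T$, the solution set of (2.4) is a finite disjoint union of isolated points, smooth loops and smooth arcs. The ends of the arcs are exactly the points $(\mathbf y,0)$ with $\mathbf y\in Z_T$. The two ends of each arc have opposite values of $\iota$.*

*Proof.* We work in $\mathbb R^T$. The solution set is compact by Lemma 2.3. Where $s>0$, we have $\mathbf y\ge s\mathbf c>0$, and the derivative of $\mathbf y-f(\mathbf y)-s\mathbf c$ with respect to $\mathbf c$ is $-sI$. By (T1), this part is a regular curve for almost every $\mathbf c$.

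Let $\mathbf y_*$ be a fixed point with support $S\subseteq T$. Near $(\mathbf y_*,0)$, the solutions without sign constraints form one smooth curve $\mathbf y(s)$. The part $\mathbf v$ of $\mathbf y'(0)$ on $T\setminus S$ satisfies
$$
\mathbf v=B\mathbf v+\mathbf c_{T\setminus S},\qquad B=J(\mathbf y_*)_{T\setminus S}.
$$
If $\rho(B)<1$, then $\mathbf v>0$, so $\mathbf y(s)>0$ for small $s>0$. Conversely, suppose that $\mathbf y(s_k)\ge0$ for some $s_k\downarrow0$. Then $\mathbf v\ge0$, so $\mathbf v>0$ and $B\mathbf v<\mathbf v$, which gives $\rho(B)<1$.

Thus the fixed points outside $Z_T$ are isolated solutions. The remaining solutions form a compact one-dimensional manifold with boundary $Z_T\times\{0\}$.

Along an arc with unit tangent $(\dot{\mathbf y},\dot s)$, the determinant
$$
\det\begin{bmatrix}I-J(\mathbf y)_T&-\mathbf c\\ \dot{\mathbf y}^\top&\dot s\end{bmatrix}
$$
never vanishes. At an end it equals $\det(I-J(\mathbf y)_T)/\dot s$. The numerator has sign $\iota(\mathbf y)$, because $\rho(B)<1$ implies $\det(I-B)>0$. Since $\dot s$ has opposite signs at the two ends, so does $\iota$. ∎

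Put
$$
\mathcal F=\{T\in L:T\ne\emptyset,\ \mu(T,[n])\ne0\}.
$$
For each $T\in\mathcal F$, fix a vector $\mathbf c_T$ as in Lemma 3.4. Exchanging the ends of the arcs defines a sign-reversing involution $\pi_T$ of $Z_T$. Call a set $O$ of fixed points *closed* if $\mathbf 0\in O$ and $\pi_T(O\cap Z_T)\subseteq O$ for all $T\in\mathcal F$. The set of all fixed points is closed.

**Theorem 3.5.** *Let $P$ be admissible, $\mathcal A\in\mathcal T(P)$ strongly regular, and $O$ closed. Put $\nu(\mathbf y)=\sum_{T\in L:\ \mathbf y\in Z_T}\mu(T,[n])$. Then*
$$
\sum_{\mathbf y\in O,\ \mathbf y>0}\iota(\mathbf y)=\mu(P)-\sum_{\substack{\mathbf y\in O\\ \mathbf y\text{ not saturated}}}\iota(\mathbf y)\,\nu(\mathbf y). \tag{3.1}
$$
*If $P$ is confining, every term of the last sum is zero.*

*Proof.* The sum of $\iota$ over $O\cap Z_T$ is $0$ for $T\in\mathcal F$, and it is $1$ for $T=\emptyset$. Multiplying by $\mu(T,[n])$ and summing over $T\in L$ gives
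$$
\sum_{\mathbf y\in O}\iota(\mathbf y)\nu(\mathbf y)=\mu(P).
$$
A saturated $\mathbf y$ lies in $Z_T$ for every $T\supseteq\operatorname{supp}\mathbf y$, since passing to a principal submatrix of a nonnegative matrix cannot increase the spectral radius. For such $\mathbf y$, equation (2.1) gives $\nu(\mathbf y)=1$ if $\mathbf y>0$, and $\nu(\mathbf y)=0$ otherwise. This proves (3.1).

If $P$ is confining and $\mathbf y$ is not saturated, every term of $\nu(\mathbf y)$ vanishes by Lemma 3.3. ∎

**Theorem 3.6.** *If $P$ is confining, then for every $\mathcal A\in\mathcal T(P)$,*
$$
\deg(F_{\rm Z},\mathbb R^{n+1}_{>0},\mathbf 0)=(-1)^n\mu(P).
$$

*Proof.* For strongly regular $\mathcal A$, apply Theorem 3.5 to the set of all fixed points and use (2.2). By Lemma 2.4, any other $\mathcal A$ is joined to a strongly regular tensor by a segment in $\mathcal T(P)$. By Theorem 3.2 and homotopy invariance, the degree is constant along this segment. ∎

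**Corollary 3.7.** *Let $P$ be confining. Every regular tensor in $\mathcal T(P)$ has $|\mu(P)|+2k$ positive Z-eigenpairs for some integer $k\ge0$. If $\mu(P)\ne0$, then every tensor in $\mathcal T(P)$ has a positive Z-eigenpair.*

### 3.3. Symmetric tensors

For symmetric $\mathcal A$, the Z-eigenvectors are the critical points of $p(\mathbf x)=\mathbf x^\top f(\mathbf x)$ on the unit sphere, and $\lambda=p(\mathbf x)$. The *index* of $(\lambda,\mathbf x)$ is the number of positive eigenvalues of $J(\mathbf x)-\lambda I$ on $\mathbf x^\perp$. This is the Morse index of $-p$, so local maxima have index $0$.

**Theorem 3.8.** *Let $\mathcal A$ be a regular symmetric tensor with a confining pattern $P$. Let $N_k$ be the number of its positive Z-eigenpairs of index $k$. Then*
$$
\sum_kN_kt^k=\sum_k\dim\widetilde H_{k-1}(\Delta(P))\,t^k+(1+t)Q(t),
$$
*where $Q$ has nonnegative integer coefficients. In particular, $N_k\ge\dim\widetilde H_{k-1}(\Delta(P))$.*

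*Proof.* Consider the gradient flow $\dot{\mathbf x}=f(\mathbf x)-p(\mathbf x)\mathbf x$ of $p/m$ on the sphere. The nonnegative part $\Sigma$ of the sphere is forward invariant, because $\dot x_i\ge0$ whenever $\mathbf x\ge0$ and $x_i=0$.

*Step 1: the pair $(X,Y)$.* By Lemma 2.3, the positive Z-eigenvalues with eigenvector in $\Sigma$ are bounded away from zero. Choose $\varepsilon>0$ below all of them, and small enough that (T4) applies to $p$ on every face of $\Sigma$. Put $X=\{\mathbf x\in\Sigma:p(\mathbf x)\ge\varepsilon\}$.

For each coatom $M$, take $\ell_M$ from Lemma 3.1 with $R=1$ and $\eta=\varepsilon/2$. Put
$$
h=\min_M\ell_M,\qquad Y=\{\mathbf x\in X:h(\mathbf x)\le\delta\},\qquad Y_0=\{\mathbf x\in X:h(\mathbf x)=0\}.
$$
Choose $\delta>0$ so small that Lemma 3.1 applies to every $M$, that $h>\delta$ at all positive Z-eigenvectors, and that $Y_0\subseteq Y$ is a homotopy equivalence. This is possible by Theorem 3.2 and (T4). On $X\cap\{\ell_M\le\delta\}$ we have
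$$
\frac{d}{dt}\ell_M(\mathbf x)=\ell_M(f(\mathbf x))-p(\mathbf x)\ell_M(\mathbf x)\le-\frac\varepsilon2\ell_M(\mathbf x). \tag{3.2}
$$
Hence both $X$ and $Y$ are forward invariant.

*Step 2: isolation.* A rest point in the closure of $X\setminus Y$ has $\lambda>0$, so its support belongs to $L$. It also has $h\ge\delta$, so its support lies in no coatom. These rest points are therefore exactly the positive Z-eigenvectors.

Consider a complete orbit in this closure. As $t\to-\infty$, it accumulates at a positive Z-eigenvector. Since $p$ is nondecreasing and $\dot x_i\ge-p\,x_i$, the whole orbit satisfies $p>\varepsilon$ and $\mathbf x>0$. It also satisfies $h>\delta$: otherwise (3.2) would give $h<\delta$ at later times. So the orbit lies in the interior of $X\setminus Y$, and (T5) applies.

*Step 3: homology.* For $I\subseteq[n]$, put $X_I=X\cap\mathbb R^I$. By the choice of $\varepsilon$, this set is homotopy equivalent to $\{\mathbf x\in\Sigma\cap\mathbb R^I:p(\mathbf x)>0\}$. The latter is the radial projection of a convex subset of a simplex, because $p$ has nonnegative coefficients. Thus $X_I$ is contractible if $I$ contains the support of a monomial of $p$, and is empty otherwise. In particular, $X$ is contractible.

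The support $R$ of a monomial of $p$ satisfies $R\subseteq\sigma(R)$, and every nonempty member of $L$ contains such a support. Consequently, for any set $\mathcal K$ of coatoms,
$$
\bigcap_{M\in\mathcal K}X_M\ne\emptyset\quad\Longleftrightarrow\quad\bigwedge\mathcal K\ne\emptyset .
$$
By (T2)–(T4), the set $Y_0=\bigcup_MX_M$ is homotopy equivalent to $\Delta(P)$. Hence $H_k(X,Y)\cong\widetilde H_{k-1}(\Delta(P))$, and (T5) finishes the proof. ∎

A tensor with no positive Z-eigenpair is regular. We therefore obtain an existence theorem that can apply even when the degree is zero.

**Corollary 3.9.** *If $P$ is confining and $\Delta(P)$ has nonzero reduced homology, then every symmetric tensor in $\mathcal T(P)$ has a positive Z-eigenpair.*

## 4. Algorithms

### 4.1. A continuation method on the lattice of supports

Theorem 3.5 holds for every closed set, so it suffices to generate the smallest one. Each arc can be followed by the pseudo-arclength method used in [14].

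**Algorithm 1.**

1. For each $T\in\mathcal F$, choose a random vector $\mathbf c_T\ge0$ with support $T$. Set $O=\{\mathbf 0\}$.
2. Select $T\in\mathcal F$ and $\mathbf y\in O\cap Z_T$ whose arc in (2.4), with $\mathbf c=\mathbf c_T$, has not been followed. Follow it from $(\mathbf y,0)$ until $s$ returns to zero, and add its other end to $O$. Repeat until no such pair remains.
3. Return $(\|\mathbf y\|^{2-m},\mathbf y/\|\mathbf y\|)$ for each positive $\mathbf y\in O$.

**Theorem 4.1.** *Let $P$ be confining and $\mathcal A\in\mathcal T(P)$ strongly regular. For almost all choices of the $\mathbf c_T$, Algorithm 1 with exact path following terminates. It returns $|\mu(P)|+2k$ distinct positive Z-eigenpairs for some $k\ge0$.*

*Proof.* Lemma 3.4 shows that each step is well defined and that there are finitely many arcs. The final set $O$ is closed. By Theorem 3.5, the signs of its positive members sum to $\mu(P)$. ∎

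### 4.2. Relation to other methods

For an irreducible tensor, $\mathcal F=\{[n]\}$, and Algorithm 1 follows the basic curve of [14]. The idea of restarting from an eigenpair already found also comes from [14], where the second homotopy has a different start vector. Here it acts on a different subtensor.

The method of [4] computes all isolated eigenpairs by following complex paths, whereas Algorithm 1 stays in the nonnegative orthant. Saddle points, which Theorem 3.8 can force, are unstable for the shifted power method [13].

We make no claim about running time. Both $|\mathcal F|$ and $|\mu(P)|$ can be exponential in $n$.

## 5. Examples

### 5.1. Every lattice occurs

Recall that $\mathcal A$ is weakly irreducible if the digraph with an arc $i\to j$ whenever $f_i$ involves $x_j$ is strongly connected.

**Theorem 5.1.** *For every $m\ge3$ and every finite lattice $K$ with at least two elements, there is a weakly irreducible confining pattern $P$ of order $m$ with $L(P)\cong K$.*

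*Proof.* Let $\hat0$ and $\hat1$ be the least and greatest elements of $K$, and put $U=K\setminus\{\hat0\}$. Take a variable $x_a$ for each $a\in U$, and a variable $x_{ab}$ for each ordered pair of distinct elements of $U$. Define
$$
f_{ab}=x_ax_b^{m-2},\qquad f_c=\sum_{a\ge c}x_a^{m-1}+\sum_{a\vee b=c}x_{ab}^{m-1}.
$$
This pattern is nonvanishing.

If $\sigma(S)=S$, then $S$ contains the pair $ab$ exactly when it contains both $a$ and $b$. Moreover, $S\cap U$ is closed downward in $U$ and closed under joins. Thus $S\cap U=\{c\in U:c\le k\}$ for a unique $k\in K$. Conversely, each $k$ gives a fixed set in this way. Hence $L(P)\cong K$.

Every arc of $\Gamma_S$ goes from a pair to an element of $U$, so $P$ is confining. Finally, the dependency digraph contains the arcs $c\to\hat1$, the paths $\hat1\to a\hat1\to a$ for $a\ne\hat1$, and the paths $a\vee b\to ab\to a$. It is therefore strongly connected. ∎

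The lattice consisting of $\hat0$, $\hat1$ and $k+1$ incomparable elements has Möbius number $k$. Its product with a two-element chain has Möbius number $-k$. So every integer occurs as $\mu(P)$, already for $m=3$.

### 5.2. Hypergraphs

The adjacency tensor of a uniform hypergraph has a symmetric pattern, with one squarefree monomial for each edge. We assume that no vertex is isolated.

**Example 1.** Suppose that any two edges of an $m$-uniform hypergraph are joined by a chain of edges in which consecutive ones share $m-1$ vertices. A nonempty member of $L$ contains an edge, and hence every edge. Thus $L=\{\emptyset,[n]\}$, and (1.1) holds for every positive weighting, although the adjacency tensor is reducible.

For an $r$-uniform hypergraph $G$, the *blow-up* $G^{(q)}$ is the $qr$-uniform hypergraph obtained by replacing each vertex with a cluster of $q$ vertices. Each edge becomes the union of its clusters. For graphs, these are among the generalized power hypergraphs of [12]. A set of vertices of $G$ is *independent* if it contains no edge. The independent sets, including $\emptyset$, form the simplicial complex $\operatorname{Ind}(G)$.

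**Theorem 5.2.** *Let $G$ be an $r$-uniform hypergraph, $r\ge2$, with $v$ vertices, none isolated. Let $q\ge3$. Then the adjacency pattern $P$ of $G^{(q)}$ is confining, and*
$$
\mu(P)=(-1)^v\sum_{U\in\operatorname{Ind}(G)}(-1)^{|U|}.
$$

*(i) For every regular tensor in $\mathcal T(P)$, the number of positive Z-eigenpairs has the same parity as the number of independent sets of $G$.*

*(ii) For every regular symmetric tensor in $\mathcal T(P)$, we have $N_k\ge\dim\widetilde H_{v-k-2}(\operatorname{Ind}(G))$.*

*Proof.* If $i\in S=\sigma(S)$, then some edge through $i$ lies in $S$. So every member of $L$ is a union of edges.

Conversely, a union $S$ of edges is a union of clusters. Every edge not contained in $S$ therefore has at least three vertices outside $S$. Hence $\sigma(S)=S$, and $\Gamma_S$ has no arcs. Thus $P$ is confining, and we may identify $L$ with the lattice of unions of edges of $G$.

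For a set $U$ of vertices of $G$, equation (2.1) shows that $\sum_{S\in L,\,S\subseteq U}\mu(\emptyset,S)$ is $1$ if $U$ is independent and $0$ otherwise. Inclusion–exclusion gives the formula for $\mu(P)$, and Corollary 3.7 gives (i).

The lattice $L$ is the lcm-lattice of the edge ideal of $G$. The $k$th Betti number of this ideal in multidegree $(1,\dots,1)$ equals $\dim\widetilde H_{k-1}(\Delta(P))$ by Gasharov, Peeva and Welker [9]. It equals $\dim\widetilde H_{v-k-2}(\operatorname{Ind}(G))$ by Hochster's formula [10]. Now apply Theorem 3.8. ∎

Put $b(G)=\sum_j\dim\widetilde H_j(\operatorname{Ind}(G))$. The *cone* over a graph is obtained by adding a vertex adjacent to all others.

**Theorem 5.3.** *Let $G$ be a graph built from single edges by disjoint unions and cones. Among regular symmetric tensors with the adjacency pattern of $G^{(3)}$, the least number of positive Z-eigenpairs is exactly $b(G)$.*

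*Proof.* Theorem 5.2 gives the lower bound, so we construct weights attaining it.

A symmetric tensor with this pattern has $f=\nabla\sum_{ij\in G}w_{ij}z_iz_j$, where $z_i$ is the product of the three variables in cluster $i$. Let $W=[w_{ij}]$ be the weighted adjacency matrix. The equations for a positive fixed point are $y_a^2=z_i(W\mathbf z)_i$ for $a$ in cluster $i$. They say that the coordinates in each cluster agree and that
$$
z_i^{-1/3}=(W\mathbf z)_i\qquad\text{for all }i. \tag{5.1}
$$
After taking logarithms, this reduction is an invertible linear change of unknowns and equations. It therefore preserves nondegeneracy.

We show by induction that, for suitable $W$, system (5.1) has exactly $b(G)$ positive solutions, all nondegenerate. For one edge, (5.1) is a nonsingular linear system in the $\log z_i$, and $b(G)=1$. Under disjoint union the numbers of solutions multiply. So do the values of $b$, since the independence complex is a join.

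Taking a cone adds an isolated point to $\operatorname{Ind}(G)$ and increases $b$ by one. Keep the weights on $G$, and give all edges at the new vertex $0$ the weight $w$. With $\zeta=wz_0$ and $\tau=w^{-2}$, the system becomes
$$
z_i^{-1/3}=(W\mathbf z)_i+\zeta,\qquad \zeta\,(\mathbf e^\top\mathbf z)^3=\tau, \tag{5.2}
$$
where $\mathbf z$ is indexed by the $v$ vertices of $G$.

Let $\tau\le1$, and let $z_i$ be a largest coordinate of $\mathbf z$. Each neighbor $j$ of $i$ in $G$ has $z_j\le(w_{ij}z_i)^{-3}$, and also $\zeta\le z_i^{-3}$. Hence $z_i^{-1/3}\le Cz_i^{-3}$, so $\mathbf z$ is uniformly bounded. Any sequence of solutions with $\tau\to0$ thus has a subsequence of one of two kinds.

*Case 1: $\zeta$ is bounded.* Then all $z_i$ are bounded away from zero, so $\zeta\to0$ and $\mathbf z$ approaches the solution set of (5.1). At each solution of (5.1), with $\zeta=\tau=0$, the Jacobian of (5.2) is block triangular and nonsingular. For small $\tau>0$, each therefore continues to exactly one nearby solution, which is positive and nondegenerate.

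*Case 2: $\zeta\to\infty$.* Put $\mathbf z=\zeta^{-3}\mathbf u$ and $\zeta=\tau^{-1/8}\xi$. Then (5.2) reads
$$
u_i^{-1/3}=1+\tau^{1/2}\xi^{-4}(W\mathbf u)_i,\qquad \xi^8=(\mathbf e^\top\mathbf u)^3 .
$$
Since $u_i^{-1/3}=1+(W\mathbf z)_i/\zeta\to1$, we have $(\mathbf u,\xi)\to(\mathbf e,v^{3/8})$. This is a nondegenerate solution at $\tau^{1/2}=0$, so it continues to exactly one nearby nondegenerate solution.

For small $\tau>0$ there are therefore exactly $b(G)+1$ positive solutions, all nondegenerate. ∎

**Example 2.** The following graphs are connected. Their blow-ups $G^{(3)}$ give weakly irreducible tensors of order $6$, each with a unique positive H-eigenvector up to scaling.

| $G$ | $n$ | $\lvert\mu(P)\rvert$ | Least number of positive Z-eigenpairs (regular symmetric tensors) |
|---|---|---|---|
| complete graph $K_v$, $v\ge2$ | $3v$ | $v-1$ | $v-1$ |
| two triangles sharing a vertex | $15$ | $0$ | $2$ |
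| cone over $j$ disjoint copies of $K_5$ | $15j+3$ | $4^j-(-1)^j$ | $4^j+1$ |

In the second row the degree gives no existence result, but the homology does.

Connectedness alone is not enough. For the path $1,2,3,4$ with unit weights, (5.1) gives $z_2^{-1/3}=z_2^{-3}+z_3$, so $z_2>1>z_3$. By symmetry $z_3>1>z_2$. Hence its blow-up has no positive Z-eigenpair.

### 5.3. The role of the hypotheses

**Example 3.** Admissibility cannot be dropped. The map $f=(ax_1^2x_2,\ bx_1x_2^2)^\top$ has $L=\{\emptyset,\{1,2\}\}$, so the acyclicity condition holds and $\mu=-1$. Yet it has no positive fixed point when $a\ne b$.

**Example 4.** Without confinement the parity can vary. The admissible pattern of $f=(x_1^2+x_2^2,\ ax_1x_2)^\top$ has a loop in $\Gamma_{\{1\}}$. A positive fixed point has $y_1=1/a$ and $y_2^2=(a-1)/a^2$. So there is one for $a>1$ and none for $a\le1$. Here $\mu(P)=0$, and for $a>1$ the unsaturated fixed point $(1,0)^\top$ supplies the correction in (3.1).

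**Example 5.** Signless Laplacian tensors, which serve as test problems in [14], have admissible patterns that are not confining. Their lattice consists of the sets $S$ such that no edge has exactly one vertex outside $S$.

Let $M$ be a coatom and $i\notin M$. Since $i$ lies on an edge, $M\cup\{i\}\ne[n]$, and so $M\cup\{i\}\notin L$. Thus some edge has exactly two vertices $i,j$ outside $M$, and $i\to j\to i$ is a cycle in $\Gamma_M$. For strongly regular tensors with these patterns, (3.1) holds, but its correction terms cannot be omitted on the basis of Theorem 3.5.

## 6. Conclusions

The parity theorem of Kuo, Lin and Liu is the case of a two-element lattice in a more general formula. For every confining pattern, the degree is, up to sign, the Möbius number of the lattice of supports. For regular symmetric tensors with such a pattern, the homology of the lattice bounds the number of positive Z-eigenpairs of each index. A weakly irreducible pattern can thus force an even number of positive Z-eigenpairs, or exponentially many, for all regular choices of its entries.

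Two questions remain open. Theorem 3.2 characterizes the admissible patterns for which eigenpairs cannot escape, but it does not characterize those with constant parity, since eigenpairs might escape in pairs. We also do not know for which hypergraphs, beyond those of Theorem 5.3, the homological bound is attained.
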